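# Joint Semi-Symmetric Tensor PCA When No Network Factor Can Be Estimated: The Exact Minimax Risk for the Population Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint, integrative semi-symmetric tensor PCA (JisstPCA) describes multi-modal populations of networks by a low-rank network factor for each modality and a population factor shared by all of them. Its algorithms reach the population factor through the network factors. We ask how well the population factor can be estimated when every network factor is too weak to be estimated, even by an oracle that knows the population factor. Under Gaussian noise we determine the limiting minimax risk exactly, for any number of modalities, any sublinear ranks, and eigenvalues of either sign. The risk is given by one scalar equation in which the modalities add. It can be arbitrarily small in settings where PCA on the vectorized networks is asymptotically orthogonal to the truth. A polynomial-time algorithm approaches this risk arbitrarily closely, so the regime has no statistical-computational gap. For a bounded number of large networks, the algorithm needs neither the ranks, nor the eigenvalues, nor a tuned integration weight.

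## 1 Introduction

Multi-modal network studies often aim at a score for each subject. In the connectome analysis of Liu, Zheng, Zhang and Allen (2023), for example, the estimated population factor is what identifies an outlying subject and what is related to cognitive traits. Their JisstPCA algorithm computes it by projecting each subject's networks onto estimated network factors. Their guarantees require every modality to be strong on its own.

Integration should matter most when no modality is strong. Adding a modality adds information about the shared factor, but it also adds a new unknown network factor, which may remain hidden however many modalities are collected. How accurately can the subjects be scored when none of the network patterns that define the score can be found? And does it still help that these patterns have low rank?

### 1.1 JisstPCA with Subcritical Network Factors

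We study the single-factor generalized JisstPCA model with $M$ modalities and $N$ subjects:
$$
\mathcal X_m=V_mD_mV_m'\circ u^*+\mathcal E_m\in\mathbb R^{p_m\times p_m\times N},\qquad m=1,\dots,M. \tag{1}
$$
The population factor $u^*$ is a unit vector. The network factor $V_m\in\mathbb R^{p_m\times r_m}$ has orthonormal columns, and $D_m$ is diagonal. Each modality is scaled to have unit noise level. Write
$$
D_m=\sqrt{p_m}\,\Theta_m,\qquad \Theta_m=\operatorname{diag}(\theta_{m1},\dots,\theta_{mr_m}).
$$
An oracle that knows $u^*$ would estimate $V_m$ from the spiked matrix $\mathcal X_m\times_3u^*$, whose spectral threshold is $|\theta_{mi}|=1$. We consider the *subcritical* case, in which all $|\theta_{mi}|$ stay below one.

**Main contributions:** We prove that the minimax risk for $\sin^2\angle(\hat u,u^*)$ converges to $1-q^*$, where $q^*$ is the largest solution in $[0,1)$ of
$$
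\frac{q}{1-q}=I(q),\qquad I(q)=\lim_{N\to\infty}\frac1{2N}\sum_{m=1}^M\sum_{i,j=1}^{r_m}\frac{\theta_{mi}\theta_{mj}}{1-q\,\theta_{mi}\theta_{mj}}. \tag{2}
$$
This covers two modalities with ranks of order $\sqrt N$, order $N$ modalities of rank one, and the cases in between. For example, $2N$ rank-one modalities just below the threshold determine $u^*$ almost perfectly. Yet each of them alone is useless, and no $V_m$ can be estimated.

Section 2 gives an efficient algorithm that never estimates a network factor. Section 3 states its guarantee, the matching lower bound over all estimators, and a comparison with vectorized PCA. The proofs are in the Appendix.

### 1.2 Related Works

Model (1) is due to Liu et al. (2023), who extend the single-modality model of Weylandt and Michailidis (2022). Their Theorem 3 uses separate signal conditions for the joint and the individual factors, which prompts our question. Its condition for the joint factor still includes $\|D_m\|_F^2\ge Cr_m(p_m+N)$ in each modality, and so excludes our regime. Exact risk formulas for tensor PCA, such as those of Lesieur et al. (2017), concern one tensor of fixed rank whose factors become estimable together.

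The closest work is Montanari and Wu (2022). They find a regime in which one factor of a long spiked matrix is estimable and the other is not. In their main results the long factor has independent centered coordinates, and the Gram matrix loses no accuracy. Here the long factor is a list of low-rank matrices, and the conclusion is different. The Gram matrix accounts only for the linear term of $I$, while the traces of all powers of $\Theta_m$ enter the risk.

Baharav et al. (2025) derive optimal weights and exact overlaps for the SVD of stacked data matrices. Our Proposition 2 is a counterpart of their result, included as a benchmark. Tabanelli et al. (2025), Du et al. (2026) and Yang et al. (2026) obtain sharp thresholds for other multi-view models with a fixed number of views and fixed rank.

Linear spectral statistics are known to carry information about a subcritical spike in testing problems (Onatski et al., 2013; El Alaoui et al., 2020; Jung et al., 2020). We turn this information into an estimate of a vector. Doing so requires a Kullback–Leibler bound of order $r^2$ for every rank $r=o(p)$, finer than the order $pr$ asymptotics of Husson and Ko (2022).

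Several techniques are borrowed:

- Gaussian conditioning is from Bolthausen (2014).
- Spectral denoisers inside iterative algorithms appear in Berthier et al. (2020), and trace initializations in Anandkumar et al. (2017).
- Integration by parts over the orthogonal group is used as in Collins et al. (2009).
- Proving an algorithm optimal by integrating its error along a path of signal strengths is the method of Deshpande and Montanari (2014).

## 2 The Subspace JisstPCA Algorithm

### 2.1 Notation and Preliminaries

Let $\mathbb H$ be the space of lists $A=(A_1,\dots,A_M)$ of symmetric $p_m\times p_m$ matrices, with $\langle A,B\rangle=\frac12\sum_m\operatorname{tr}(A_mB_m)$. We regard the data as a matrix $X$ whose $i$th row is the list of networks of subject $i$. Thus $XA\in\mathbb R^N$ is a vector of trace products, $X'x=(\mathcal X_m\times_3x)_m$, and
$$
X=u^*z'+E,\qquad z=(V_mD_mV_m')_m .
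$$
Define vectors $\nu,\tau_1,\tau_2,\ldots\in\mathbb R^M$ by $\nu_m=\sum_i|\theta_{mi}|$ and $\tau_{k,m}=\operatorname{tr}\Theta_m^k$.

Let $\mu$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are the Chebyshev polynomials $P_k$ given by
$$
\sum_{k\ge0}t^kP_k(\lambda)=(1-t\lambda+t^2)^{-1}. \tag{3}
$$
For $k\ge1$, let $f_k$ equal $P_{k-1}$ on $[-2,2]$, and extend it continuously by constants. For weights $\omega\in\mathbb R^M$ and a unit vector $x$, put
$$
\Phi_{k,\omega}(x)=\Big(\frac{\omega_m}{\sqrt{p_m}}\,f_k\Big(\frac{\mathcal X_m\times_3x}{\sqrt{p_m}}\Big)\Big)_m\in\mathbb H ,
$$
where $f_k$ acts on eigenvalues. Let $\Lambda_\omega$ be the operator on $\mathbb H$ that multiplies $A_m$ by $\omega_m/\sqrt{p_m(p_m+1)/2}$. We write $\Pi_{\mathcal U}$ for the orthogonal projection onto a subspace $\mathcal U$.

### 2.2 Algorithm

JisstPCA keeps the leading eigenvectors of $\mathcal X_m\times_3u^{(t)}$. Below the threshold, the information is spread over the whole spectrum, so we use the matrices $\Phi_{k,\omega}(u^{(t)})$ instead. Their trace products are strongly biased toward earlier iterates. These biases do not change the subspace that the iterates span. We therefore grow that subspace, and choose a direction in it with a few held-out rows.

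**Algorithm 1 (Subspace JisstPCA).**

- **Input:** the tensors, an integer $L\ge2$, and a finite set $\Omega\subset\mathbb R^M$ of weight vectors.
- **Splitting:** Rotate the subject mode by a Haar orthogonal matrix. Set aside $L+1$ disjoint blocks $X_{[0]},\dots,X_{[L]}$ of $\lceil\sqrt N\rceil$ rows. Call the remaining rows $X_\circ$. Vectors indexed by these rows are padded with zeros when needed.
- **Initialization:** Draw a standard Gaussian vector $x_0$ and let
$$\mathcal U_0=\operatorname{span}\{(X_\circ\Lambda_\omega X_\circ')^jx_0:\ \omega\in\Omega,\ 0\le j\le\lceil\log^2N\rceil\}.$$
- **For** $t=0,\dots,L$:
$$
\begin{aligned}
u^{(t)}&=\operatorname*{arg\,max}_{x\in\mathcal U_t,\ \|x\|=1}\ \sum_{\omega\in\Omega}\|X_{[t]}\Lambda_\omega X_\circ'x\|^2,\\
\mathcal U_{t+1}&=\mathcal U_t+\operatorname{span}\{X_\circ\Phi_{k,\omega}(u^{(t)}):\ \omega\in\Omega,\ 1\le k\le L\}.
\end{aligned}
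$$
- **Return** $u^{(L)}$, rotated back, as $\hat u_L$.

The maximization is a small eigenvalue problem. For fixed $L$ and $|\Omega|$, the algorithm uses $O(\log^2N)$ passes over the data and $L+1$ eigendecompositions per modality.

## 3 Theoretical Guarantees

All limits are taken as $N\to\infty$. The quantities $M,p_m,r_m,\Theta_m$ may depend on $N$.

### 3.1 Exact Minimax Risk

**Assumption 1 (Gaussian noise).** The slices of all the $\mathcal E_m$ are independent GOE matrices, with variance 1 off the diagonal and 2 on it.

This is the noise in the simulations of Liu et al. (2023). It says that $E$ has independent standard Gaussian entries in any orthonormal basis of $\mathbb H$.

**Assumption 2 (Subcritical low-rank factors).** For a fixed $\bar\theta<1$, all $|\theta_{mi}|\le\bar\theta$. Moreover, $\max_m r_m/p_m\to0$.

**Assumption 3 (Total signal).** We have $\|\nu\|^2=O(N)$, and the limits $c_k=\lim\|\tau_k\|^2/(2N)$ exist.

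The first part holds whenever $\sum_mr_m^2=O(N)$, and the limits then exist along a subsequence. Expanding (2) gives $I(q)=\sum_{k\ge1}c_kq^{k-1}$.

For positive eigenvalues, as in the basic JisstPCA model, Assumption 3 excludes only an easy case. There $\nu=\tau_1$, and the weighted trace vector $X\Phi_{1,\tau_1}$ is proportional to $\|\nu\|u^*/\sqrt2+N(0,I_N)$. It is consistent once $\|\nu\|^2/N\to\infty$.

We first confirm that the network factors cannot be estimated.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and the $V_m$ are independent and Haar distributed. For large $N$, every $\hat V_m\in\mathbb R^{p_m\times r_m}$ with orthonormal columns that is computed from the data, the eigenvalues and $u^*$ satisfies*
$$\mathbb E\|\hat V_m'V_m\|_F^2\le C(\bar\theta)\,r_m^2/p_m .$$

A blind guess achieves $r_m^2/p_m$, and exact recovery would give $r_m$. Now define
$$
R_N=\inf_{\hat u}\ \sup_{u^*,V_1,\dots,V_M}\mathbb E\big[1-\langle\hat u,u^*\rangle^2\big].
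$$
The infimum is over all unit-vector estimators. They may be randomized and may use the eigenvalues.

**Theorem 1.** *Under Assumptions 1–3, $R_N\to1-q^*$, where $q^*$ is the largest solution of (2) in $[0,1)$. Moreover, $q^*>0$ if and only if $c_1>0$ or $c_2>1$.*

The function $I(q)$ is the signal-to-noise ratio available for scoring a subject once the other subjects have been scored with squared overlap $q$. It is a sum over modalities, and it depends on the network sizes only through the $\theta_{mi}$. The threshold shows a strict benefit of integration already for $M=2$. Two traceless modalities that each contribute $3/4$ to $c_2$ are separately uninformative to every estimator, but together they give $q^*>1/3$.

**Proof sketch:** Uniformly over unit vectors $x$ with squared overlap $q$, the matrices $\Phi_{k,\tau_k}(x)$ capture a part of $z$ of squared length about $NI(q)$. Their trace products then span a vector of squared overlap $I(q)/(1+I(q))$, and iteration leads to $q^*$. For the lower bound, we vary the signal strength and add side information on $u^*$. The algorithm bounds the derivatives of a Kullback–Leibler divergence from below. These bounds integrate to the divergence available to an oracle that knows $u^*$, so they must be tight.

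### 3.2 Efficient and Adaptive Estimation

Call a sequence of weight vectors $\omega$ *flat* if $\omega\ge0$, $\|\omega\|=1$ and $\sqrt N\max_m\omega_m/p_m\to0$.

**Assumption 4 (Weights).** For each fixed $L$, the set $\Omega$ has bounded size and consists of flat vectors. Its span contains $\tau_1,\dots,\tau_L$, and one of its elements is within $1/L$ of $\tau_2/\|\tau_2\|$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $c_2>0$. Then Algorithm 1 satisfies*
$$
\lim_{L\to\infty}\ \limsup_{N\to\infty}\ \sup_{u^*,V_1,\dots,V_M}\mathbb E\big[1-\langle\hat u_L,u^*\rangle^2\big]=1-q^* .
$$

If $c_2=0$, then $I\equiv c_1$, and the normalized vector $X\Phi_{1,\tau_1}$ already attains $q^*=c_1/(1+c_1)$.

**Remark 1 (Choice of weights).** Assumption 4 can be met in three ways.

1. If $M$ is bounded and $N=o(p_m^2)$ for all $m$, take a $1/L$-net of the nonnegative unit vectors that includes the coordinate vectors. This uses no ranks or eigenvalues, so not knowing them costs nothing, even in the constant.
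2. The same construction works for a bounded number of known groups of modalities, using weights constant on groups. Each group must have a common size $p$ and a common unknown spectrum, and its cardinality times $p^2/N$ must diverge.
3. For arbitrary known eigenvalues, normalize $\tau_2$, $\nu$ and $2\nu+\tau_k$ for $k\le L$. These vectors are flat because $|\tau_{k,m}|\le\nu_m\le r_m$ and $\|\nu\|^2\ge\|\tau_2\|^2\sim2c_2N$.

For comparison, the spectral initialization of Liu et al. (2023) is the leading singular vector of the concatenated unfoldings, with weight $\lambda_m$ on modality $m$. It is the leading eigenvector of $X\Lambda_\omega X'$ for $\omega_m\propto\lambda_m^2\sqrt{p_m(p_m+1)}$.

**Proposition 2.** *Under Assumptions 1–3, let $\omega$ be flat and put $\gamma_\omega=\langle\omega,\tau_2\rangle/\sqrt{2N}$. The leading eigenvector of $X\Lambda_\omega X'$ has squared overlap $(1-\gamma_\omega^{-2})_++o_P(1)$ with $u^*$. The best limit over flat weights is $(1-1/c_2)_+$. It is strictly smaller than $q^*$ whenever $q^*>0$.*

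Thus low rank helps whenever estimation is possible at all, although the low-rank factors are never found.

### 3.3 Special Case: Identical Modalities

**Corollary 1.** *Under Assumption 1, suppose $\Theta_m=\theta I_r$ for all $m$, where $0<\theta<1$, $r/\min_mp_m\to0$ and $Mr^2/(2N)\to a<\infty$. Then*
$$
q^*=\frac{1+a\theta^2-\sqrt{(1+a\theta^2)^2-4a\theta^4}}{2\theta^2},\qquad \lim_{\theta\uparrow1}q^*=\min(a,1).
$$

This follows by solving (2) with $I(q)=a\theta^2/(1-\theta^2q)$. The case $a=1$ describes two modalities of rank $\sqrt N$, or $2N$ modalities of rank one. The formulas then give the following limiting squared overlaps.

| $\theta^2$ | Vectorized PCA | Weighted traces | Optimum $q^*$ |
|---|---|---|---|
| 0.9 | 0 | 0.474 | 0.718 |
| 0.99 | 0 | 0.497 | 0.904 |
| $\uparrow1$ | 0 | 0.5 | 1 |

## 4 Discussion

A shared population factor can be estimated accurately from networks whose own factors cannot be estimated. Equation (2) gives the exact contribution of each modality, and an efficient algorithm extracts it.

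The results are asymptotic, and we have not studied Algorithm 1 numerically. They assume one factor and Gaussian noise of known level. Extensions to binary networks and to several factors are open. So is the cost of adaptation when there are order $N$ modalities, each with its own unknown spectrum.

## Appendix A. Proof of Main Results

We write $u$ for $u^*$ and $g$ for a standard Gaussian vector in $\mathbb H$. Constants may depend on $\bar\theta$, $L$, $|\Omega|$ and the bound in Assumption 3. Since $|\tau_{k,m}|\le\bar\theta^{k-1}\nu_m$, all series in $k$ converge geometrically, uniformly in $N$. By orthogonal invariance, the risk of Algorithm 1 does not depend on $u$ or the $V_m$.

### A.1 Preliminary Lemmas

**Lemma 1.** *For $s\in[0,1]$ and $h\ge0$ there is $q(s,h)\in[0,1)$, continuous in $(s,h)$, with the following property. For $0<q<1$, the quantity $h+sI(sq)-q/(1-q)$ is positive if $q<q(s,h)$ and negative if $q>q(s,h)$. We have $q(s,h)>0$ exactly when $h+sc_1>0$ or $s^2c_2>1$, and $q(1,0)=q^*$.*

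*Proof.* Let $y$ run over the products $\theta_{mi}\theta_{mj}$. Then
$$
\frac{1-q}{q}\big(h+sI(sq)\big)=\frac{1-q}q(h+sc_1)+\lim\frac{s^2}{2N}\sum_y y^2\,\frac{1-q}{1-sqy}.
$$
The last fraction has derivative $-(1-sy)/(1-sqy)^2\le-(1-\bar\theta^2)/4$, and $\sum y^2/(2N)\to c_2$. So the displayed function is either strictly decreasing or identically zero. It tends to $0$ as $q\uparrow1$. As $q\downarrow0$, it tends to $\infty$ if $h+sc_1>0$, and to $s^2c_2$ otherwise. Let $q(s,h)$ be the point where it equals 1, or $0$ if there is none. Continuity follows from the strict signs. ∎

We will use a uniform concentration bound whose argument is due to Schechtman (2006). If $\phi:\mathbb H\to\mathbb R$ is $\kappa$-Lipschitz, then
$$
\mathbb E\sup_{\|x\|=1}|\phi(E'x)-\mathbb E\phi(g)|\le C\kappa\sqrt N. \tag{4}
$$
Indeed, for unit $x,y$, the vectors $a=E'(x+y)/2$ and $b=E'(x-y)/2$ are independent. Given $a$, the increment $\phi(a+b)-\phi(a-b)$ is odd and $2\kappa$-Lipschitz in $b$. It is therefore sub-Gaussian with parameter $\kappa\|x-y\|$, and Dudley's inequality gives (4).

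Write $\Phi_k=\Phi_{k,\tau_k}$.

**Lemma 2.** *Let $X=uz'+E$ with $\|u\|\le1$. For fixed $k,l$, uniformly over unit vectors $x$,*
$$
\frac{\langle z,\Phi_k(x)\rangle}N=c_k\langle x,u\rangle^{k-1}+o_P(1),\qquad \frac{\langle\Phi_k(x),\Phi_l(x)\rangle}N=c_k\mathbf 1_{k=l}+o_P(1).
$$
*Both left sides are bounded by deterministic constants.*

*Proof.* **Expectations.** Consider one modality and drop its index. For fixed $x$ with $\langle x,u\rangle=\rho$, we have $p^{-1/2}\mathcal X\times_3x=H=\rho V\Theta V'+W$, where $W$ is a GOE matrix divided by $\sqrt p$. We may take the columns $v_i$ of $V$ to be coordinate vectors. Since $r/p\to0$, the spectral distributions of $H$ and of its minor $H^{(i)}$ converge to $\mu$.

Let $S_\mu(\zeta)=\int(\lambda-\zeta)^{-1}d\mu(\lambda)$ for nonreal $\zeta$. Along any sequence with $\rho\theta_i\to t$, the Schur complement formula gives, in probability,
$$
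v_i'(H-\zeta)^{-1}v_i=\frac1{\rho\theta_i+W_{ii}-\zeta-w'(H^{(i)}-\zeta)^{-1}w}\longrightarrow\frac{1}{t-\zeta-S_\mu}=\frac{S_\mu}{1+tS_\mu}.
$$
Here $w\sim N(0,I/p)$ is independent of $H^{(i)}$. We have $|t|<1$ and $\int P_j(\lambda)(\lambda-\zeta)^{-1}d\mu=S_\mu(-S_\mu)^j$. So the limit is the Stieltjes transform of $\sum_jt^jP_j\,d\mu$. Since the sequence was arbitrary,
$$
\mathbb E\,v_i'f_k(H)v_i=(\rho\theta_i)^{k-1}+o(1),\qquad p^{-1}\mathbb E\operatorname{tr}\big(f_k(H)f_l(H)\big)=\mathbf 1_{k=l}+o(1),
$$
uniformly in $m,i,\rho$. Summation gives the claimed means, with errors $o(\|\nu\|^2)=o(N)$ before division by $N$.

**Uniformity.** Each numerator has the form $\phi(X'x)$ with $\phi(A)=\sum_m\phi_m(A_m)$ and $|\phi_m|\le C\nu_m^2$. A Lipschitz scalar function is Lipschitz on symmetric matrices in Frobenius norm, with the same constant. Hence block $m$ of $\Phi_k$ is $C\nu_m/p_m$-Lipschitz in $A_m$. Its norm is at most $C\nu_m$, and $\|z_m\|^2\le p_m\nu_m$. So $\phi_m$ has Lipschitz constant $\kappa_m\le C\nu_m^{3/2}p_m^{-1/2}$, and
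$$
\sum_m\kappa_m^2\le C\|\nu\|^2\max_m\frac{r_m}{p_m}=o(N),\qquad \sum_m\kappa_m\|z_m\|\le CN .
$$
By the first bound and (4), for each fixed $\rho$ the value $\phi(\rho z+E'x)$ is within $o_P(N)$ of its mean, uniformly in $x$. By the second bound it is $CN$-Lipschitz in $\rho$. Finite nets of $[-1,1]$ give uniformity in $(\rho,x)$. Now set $\rho=\langle x,u\rangle$. ∎

### A.2 Proof of Proposition 2

Fix a flat $\omega$, and write $\Lambda=\Lambda_\omega$ and $\gamma=\gamma_\omega$. From the definitions,
$$
\operatorname{tr}\Lambda^2=1,\quad\|\Lambda\|=o(N^{-1/2}),\quad z'\Lambda z=\sqrt N(\gamma+o(1)),\quad\|\Lambda z\|^2\le\|\Lambda\|\,z'\Lambda z=o(1). \tag{5}
$$

**Lemma 3.** *Let $Y=N^{-1/2}(X\Lambda X'-(\operatorname{tr}\Lambda)I)$. Then $\|Y\|\le C$ with probability tending to one. Any random unit vector $x$ with $x'Yx\ge\lambda_{\max}(Y)-o_P(1)$ satisfies $\langle x,u\rangle^2=(1-\gamma^{-2})_++o_P(1)$.*

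*Proof.* We may assume that $\gamma$ converges. By (5), $Y=\gamma uu'+Y_0+o_P(1)$ in operator norm, where
$$
Y_0=\sum_aZ_a,\qquad Z_a=N^{-1/2}\ell_a(\xi_a\xi_a'-I).
$$
Here the $\ell_a$ are the eigenvalues of $\Lambda$, and the $\xi_a$ are independent $N(0,I_N)$ vectors. Bernstein's inequality on a net of the sphere gives $\|Y_0\|\le C$ with probability tending to one.

**Bulk.** The matrix $\xi_a\xi_a'-I$ has the mean and covariance of a GOE matrix. Replace these matrices by GOE matrices one at a time. By Taylor's theorem and Hölder's inequality, the expected Stieltjes transform at a fixed nonreal point changes in total by at most $C\sqrt N\sum_a\ell_a^3\le C\sqrt N\|\Lambda\|\to0$. By the Efron–Stein inequality, its variance is at most $C\sum_a\mathbb E(N^{-1}\operatorname{tr}|Z_a|)^2\le C/N$. So the spectral distribution of $Y_0$ converges to $\mu$.

**Edge.** For unit $x,w$ and $y=\Lambda^{1/2}w$, compare the processes $x'Ey+\|y\|\xi_0$ and $\|y\|\xi'x+\langle g,y\rangle$, where $\xi_0,\xi,g$ are independent standard Gaussians. Their variances agree. The first has larger covariances, by $(1-x'\tilde x)(\|y\|\|\tilde y\|-\langle y,\tilde y\rangle)$. With $b=\Lambda^{1/2}g$, Slepian's inequality gives
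$$
\mathbb P(\|E\Lambda^{1/2}\|>t)\le2\,\mathbb P\Big(\max_{\|w\|=1}\big\{\|\xi\|\|\Lambda^{1/2}w\|+\langle b,w\rangle\big\}>t\Big).
$$
Put $d=\|w-b/\|b\|\|$. Then $\langle b,w\rangle=\|b\|(1-d^2/2)$ and $\|\Lambda^{1/2}w\|\le\|\Lambda g\|/\|b\|+\|\Lambda\|^{1/2}d$. The maximum is therefore at most
$$
\|b\|+\frac{\|\xi\|\|\Lambda g\|+\|\xi\|^2\|\Lambda\|/2}{\|b\|}=\|b\|+\frac{(1+o_P(1))\sqrt N}{\|b\|}.
$$
Now $\|b\|^2=\operatorname{tr}\Lambda+O_P(1)$ and $\operatorname{tr}\Lambda\ge\|\Lambda\|^{-1}\gg\sqrt N$. Squaring gives $\lambda_{\max}(Y_0)\le2+o_P(1)$.

**Spike.** Since $Y_0$ is orthogonally invariant, $u'(\zeta-Y_0)^{-1}u\to(\zeta-\sqrt{\zeta^2-4})/2$ for $\zeta>2$. As in Benaych-Georges and Nadakuditi (2011), the secular equation yields $\lambda_{\max}(Y_0+\gamma uu')=e(\gamma)+o_P(1)$. Here $e(\gamma)=\gamma+1/\gamma$ for $\gamma>1$, and $e(\gamma)=2$ otherwise. Using $x$ as a test vector gives, for every $\delta>0$,
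$$e(\gamma\pm\delta)\ge e(\gamma)\pm\delta\langle x,u\rangle^2-o_P(1).$$
Letting $\delta\downarrow0$ shows that $\langle x,u\rangle^2=e'(\gamma)+o_P(1)$. ∎

Lemma 3 proves the first claim of Proposition 2. By Cauchy–Schwarz, $\gamma_\omega^2\le c_2+o(1)$. Equality holds for $\omega\propto\tau_2$, which is flat when $c_2>0$.

The last claim is immediate if $c_2\le1$. If $c_2>1$, Hölder's inequality gives $\|\tau_2\|^3\le\|\nu\|^2\|\tau_4\|$, so $c_4>0$. For $q_0=1-1/c_2$ we then have $I(q_0)>c_2q_0=q_0/(1-q_0)$. Lemma 1 gives $q^*>q_0$. ∎

### A.3 Proof of the Upper Bound in Theorem 2

Condition on the rotation. With $n_0=\lceil\sqrt N\rceil$, we may assume that $\|u_{[t]}\|^2\sim n_0/N$ for each held-out block and that $\|u_\circ\|\to1$.

Starting from $x_0$, the algorithm builds its subspaces by adding vectors $X_\circ A_1,X_\circ A_2,\dots$ one at a time. Put
$$\mathcal A_j=\operatorname{span}(A_1,\dots,A_j),\qquad\mathcal S_j=\operatorname{span}(x_0)+X_\circ\mathcal A_j .$$
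Each query $A_{j+1}$ is determined by the earlier outputs, the restriction of $X_\circ'$ to $\mathcal S_j$, and randomness independent of $E_\circ$.

**Lemma 4.** *For any such sequence of $k=o(N)$ queries, with $b^2=\|\Pi_{\mathcal A_k}z\|^2/N$,*
$$\|\Pi_{\mathcal S_k}u_\circ\|^2\ge\frac{b^2}{1+b^2}-o_P(1).$$

*Proof.* Condition on the history after $j$ queries, including $E_\circ\Pi_{\mathcal A_j}$ and $\Pi_{\mathcal S_j}E_\circ$. The remaining block $\Pi_{\mathcal S_j}^\perp E_\circ\Pi_{\mathcal A_j}^\perp$ is standard Gaussian on the two orthogonal complements. This follows by induction, because each step reveals one column and then one row of the block, each in a direction that is already known.

If $A_{j+1}\notin\mathcal A_j$, let $e_{j+1}$ be its normalized component orthogonal to $\mathcal A_j$, and put
$$
\beta_{j+1}=\langle z,e_{j+1}\rangle,\qquad g_{j+1}=\Pi_{\mathcal S_j}^\perp E_\circ e_{j+1}+\Pi_{\mathcal S_j}\xi_{j+1},
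$$
where $\xi_{j+1}$ is a fresh standard Gaussian vector. Then $\beta_{j+1}u_\circ+g_{j+1}$ differs from $X_\circ e_{j+1}$ by an element of $\mathcal S_j$, so it lies in $\mathcal S_{j+1}$. If $A_{j+1}\in\mathcal A_j$, put $\beta_{j+1}=0$ and $g_{j+1}=\xi_{j+1}$.

Each $g_j$ is standard Gaussian given the past. So $G=(g_1,\dots,g_k)$ has independent standard Gaussian entries. Also $\|\beta\|^2=Nb^2$. If $b>0$, the space $\mathcal S_k$ contains
$$
\frac1{\sqrt N\|\beta\|}\sum_j\beta_j(\beta_ju_\circ+g_j)=b\,u_\circ+v,\qquad v=\frac{G\beta}{\sqrt N\|\beta\|}.
$$
All singular values of $G/\sqrt N$ are $1+o_P(1)$, and $\|G'u_\circ\|=O_P(\sqrt k)$. Hence $\|v\|=1+o_P(1)$ and $\langle v,u_\circ\rangle=o_P(1)$, however $\beta$ depends on $G$. The claim follows. ∎

**Lemma 5.** *The overlap $\rho_t=\langle u^{(t)},u_\circ\rangle$ satisfies $\rho_t^2\ge\|\Pi_{\mathcal U_t}u_\circ\|^2-o_P(1)$.*

*Proof.* Let the columns of $Q$ be an orthonormal basis of $\mathcal U_t$, which has dimension $k=O(\log^2N)$. Fix $\omega\in\Omega$ and put $Z=\Lambda_\omega X_\circ'Q$. Equation (5), together with (4) for $\phi(A)=\|\Lambda_\omega A\|$, gives in norm
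$$
Z'Z=I+o_P(1),\qquad N^{-1/2}Z'z=\gamma_\omega Q'u_\circ+o_P(1).
$$
The noise in block $t$ is independent of $Z$. Thus, given $Z$, the matrix $X_{[t]}Z$ is distributed as $u_{[t]}(Z'z)'+G(Z'Z)^{1/2}$, where $G$ is an $n_0\times k$ standard Gaussian matrix. Since $k=o(n_0)$, we have $G'G/n_0=I+o_P(1)$ and $\sqrt N\|G'u_{[t]}\|/n_0=o_P(1)$. So, uniformly over unit $x\in\mathcal U_t$,
$$
n_0^{-1}\|X_{[t]}\Lambda_\omega X_\circ'x\|^2=1+\gamma_\omega^2\langle x,u_\circ\rangle^2+o_P(1).
$$
Sum over $\omega$. By Assumption 4, $\max_\omega\gamma_\omega\ge(1-1/L)\sqrt{c_2}-o(1)$, which is bounded away from zero. The claim follows. ∎

We now follow the iteration. For each $\omega$, the space $\mathcal U_0$ contains the result of $\lceil\log^2N\rceil$ power iterations for the positive definite matrix $Y+2CI$. Here $Y$ is as in Lemma 3, formed from $X_\circ$. The Gaussian start has relative squared weight of order $1/N$ on the top eigenvector. So this iterate has Rayleigh quotient $\lambda_{\max}(Y)-o_P(1)$ for $Y$. Lemmas 3 and 5 give
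$$
\rho_0^2\ge\big(1-c_2^{-1}(1-1/L)^{-2}\big)_+-o_P(1). \tag{6}
$$

Put $I_L(q)=\sum_{k\le L}c_kq^{k-1}$. By Assumption 4, the span $\mathcal A$ of the queries that produce $\mathcal U_{t+1}$ contains $A=\sum_{k\le L}\rho_t^{k-1}\Phi_k(u^{(t)})$. Lemma 2 is uniform in $x$, so it applies at $u^{(t)}$ and gives
$$
\|\Pi_{\mathcal A}z\|^2\ge2\langle z,A\rangle-\|A\|^2=N\big(I_L(\rho_t^2)+o_P(1)\big).
$$
Lemmas 4 and 5 now yield
$$
\rho_{t+1}^2\ge\Gamma_L(\rho_t^2)-o_P(1),\qquad\Gamma_L=I_L/(1+I_L). \tag{7}
$$

There is nothing to prove if $q^*=0$. Otherwise $c_2>1$ or $c_1>0$. By (6) or (7), $\rho_0^2$ or $\rho_1^2$ is at least $\delta-o_P(1)$, for some $\delta>0$ and all large $L$.

Fix $\varepsilon>0$. By Lemma 1 and the uniform convergence $I_L\to I$, there is $\eta>0$ such that $\Gamma_L(q)\ge q+\eta$ on $[\delta,q^*-\varepsilon]$ for all large $L$. The map $\Gamma_L$ is continuous and nondecreasing. So its iterates from $\delta$ pass $q^*-\varepsilon$ within $\lceil1/\eta\rceil$ steps and stay above it. Hence $\rho_L^2\ge q^*-\varepsilon-o_P(1)$ for all large $L$.

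This proves the upper bound. The reverse inequality follows from Theorem 1, whose proof uses only the upper bound. ∎

### A.4 Proof of Proposition 1 and the Oracle Divergence Bound

We use the I-MMSE identity of Guo, Shamai and Verdú (2005) in the following form. For a bounded random vector $S$ and an independent standard Gaussian $g$,
$$
\frac d{dt}\mathrm{KL}(\sqrt tS+g\,\|\,g)=\frac12\,\mathbb E\big\|\mathbb E[S\mid\sqrt tS+g]\big\|^2. \tag{8}
$$
It also applies conditionally on side information. Put $\Psi(q)=\int_0^qI=\sum_kc_kq^k/k$.

**Lemma 6.** *If the $V_m$ are independent and Haar distributed, then $\mathrm{KL}(z+g\,\|\,g)\le N\Psi(1)/2+o(N)$.*

*Proof of Lemma 6 and Proposition 1.* Consider one modality and drop its index. For $t\in[0,1]$, let $T=\sqrt t\,\Theta$ and $H=VTV'+W$, with $W$ as in Lemma 2. Write $\mathbb E_H$ for posterior expectation. The posterior density of $V$ is proportional to $\exp(\frac p2\operatorname{tr}HS)$, where $S=VTV'$. All estimates below are uniform in $t$ and in the modality.

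**Two rare events.** Let $\delta=(1-\bar\theta)^2/2$. We have $\pm H\preceq VV'\pm W$. With $\xi\sim N(0,I_p)$, the Sudakov–Fernique inequality gives
$$
\mathbb E\lambda_{\max}(VV'+W)\le\mathbb E\max_{\|x\|=1}\Big\{\|V'x\|^2+\frac{2\xi'x}{\sqrt p}\Big\}\le\max_{0\le a\le1}\big\{a^2+2\sqrt{1-a^2}\big\}+2\sqrt{r/p}+o(1).
$$
The right side is $2+o(1)$. By Gaussian concentration, the event $\mathcal G=\{\|H\|\le2+\delta\}$ fails with probability at most $Ce^{-cp}$.

Next put $\Xi=V'HV-T$. Under the joint law, $\Xi=V'WV$ is an $r\times r$ GOE matrix divided by $\sqrt p$. Fix $0<\eta\le\delta/2$, and let $\pi=\pi(H)$ be the posterior probability that $\|\Xi\|>\eta$. Then $\mathbb E\pi\le Ce^{-c\eta^2p}$ for large $N$. On $\mathcal G$, we have $\|\Xi\|\le4$ for every $V$.

**Integration by parts.** Let $B=VJV'$, where $J$ is diagonal and may depend on $H$. For antisymmetric $A$, invariance of Haar measure under $V\mapsto e^{\epsilon A}V$ gives
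$$
\mathbb E_H\Big[AB-BA+\frac p2\operatorname{tr}\big(A(SH-HS)\big)B\Big]=0 .
$$
Multiply on the left by $A$, and sum over $A=e_ae_b'-e_be_a'$ with $a<b$. For symmetric $B$ and antisymmetric $K$,
$$\sum A^2=-(p-1)I,\qquad\sum ABA=B-(\operatorname{tr}B)I,\qquad\sum A\operatorname{tr}(AK)=-2K.$$
The result is
$$
\mathbb E_H[B+SHB-HSB]=p^{-1}(\operatorname{tr}J)I. \tag{9}
$$

Work on $\mathcal G$. Let $\varphi$ be a unit eigenvector of $H$ with eigenvalue $\lambda$. Put $w=V'\varphi$ and $R=(I+T^2-\lambda T)^{-1}$, so that $\|R\|\le1/\delta$. Note that $SHB=VT(T+\Xi)JV'$. Evaluating (9) at $\varphi$ with $J=R\Theta^j$ gives
$$
\mathbb E_H[w'\Theta^jw]=p^{-1}\operatorname{tr}(R\Theta^j)-\mathbb E_H[w'T\Xi R\Theta^jw],\qquad j=0,1,2. \tag{10}
$$
The last integrand is bounded in absolute value by $\|\Xi\|\|w\|^2/\delta$ for $j=0$, and by $\|\Xi\|\|\Theta w\|^2/\delta$ for $j=1,2$. Split the expectation according to whether $\|\Xi\|\le\eta$, and use $\|w\|\le1$ and $\|\Theta w\|^2\le\nu$. Since $\eta/\delta\le1/2$, the cases $j=0,2$ give
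$$
\mathbb E_H\|w\|^2\le C(r/p+\pi),\qquad\mathbb E_H\|\Theta w\|^2\le C\nu(1/p+\pi). \tag{11}
$$
The case $j=1$ then gives
$$
\big|p\,\mathbb E_H[w'\Theta w]-\psi(\lambda)\big|\le C\nu(\eta+p\pi),\qquad\psi(\lambda)=\operatorname{tr}(R\Theta). \tag{12}
$$
The constants in (11) and (12) depend only on $\bar\theta$.

**Conclusion.** The posterior is invariant under reflection along any eigenvector of $H$. So $\mathbb E_H[V\Theta^jV']$ is diagonal in the eigenbasis of $H$, and its entries are the left sides of (10).

Take $t=1$ and $\eta=\delta/2$. Then (11) gives $\mathbb E\|\mathbb E_H[VV']\|\le Cr/p$. Given $u$, the posterior of $V$ depends on the data only through $H=p^{-1/2}\mathcal X\times_3u$. Therefore
$$\mathbb E\|\hat V'V\|_F^2=\mathbb E\operatorname{tr}\big(\hat V'\,\mathbb E_H[VV']\,\hat V\big)\le Cr^2/p,$$
which is Proposition 1.

For the lemma, note that $\psi/\nu$ is uniformly bounded and Lipschitz on $[-2-\delta,2+\delta]$. By (3), $\psi=\sum_kt^{(k-1)/2}\tau_kP_{k-1}$ on $[-2,2]$. The spectral distribution of $H$ converges to $\mu$. Use (12) on $\mathcal G$, and the bound $\|V\Theta V'\|_F\le\nu$ off it. This gives
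$$
p\,\mathbb E\big\|\mathbb E_H[V\Theta V']\big\|_F^2\le\int\psi^2d\mu+(C\eta+o(1))\nu^2=\sum_kt^{k-1}\tau_k^2+(C\eta+o(1))\nu^2 .
$$
By (8), the divergence of this modality is one quarter of the integral of the left side over $t\in[0,1]$. Summing over the modalities and letting $\eta\downarrow0$ bounds the total by $\sum_k\|\tau_k\|^2/(4k)+o(N)=N\Psi(1)/2+o(N)$. ∎

### A.5 Proof of Theorem 1

The condition for $q^*>0$ is in Lemma 1. If $c_2>0$, the bound $\limsup R_N\le1-q^*$ follows from Section A.3 with the third choice in Remark 1. If $c_2=0$, it follows from the weighted trace estimator.

For the lower bound, draw $u$ uniformly from the sphere and the $V_m$ from Haar measure, all independently. For $s\in[0,1]$ and $h\ge0$, let $\mathbb P_{s,h}$ be the law of
$$
X=\sqrt s\,uz'+E,\qquad y=\sqrt{hN}\,u+\xi,\qquad\xi\sim N(0,I_N).
$$
Put $F(s,h)=N^{-1}\mathrm{KL}(\mathbb P_{s,h}\|\mathbb P_{0,0})$. By (8),
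$$
\partial_hF=\tfrac12\,\mathbb E\|\mathbb E[u\mid X,y]\|^2,\qquad\partial_sF=\tfrac1{2N}\,\mathbb E\|\mathbb E[uz'\mid X,y]\|_F^2 .
$$
We compare $F$ with
$$
\bar F(s,h)=\tfrac12\max_{0\le q<1}\{hq+\Psi(sq)+q+\log(1-q)\}.
$$
By Lemma 1, the unique maximizer is $q=q(s,h)$. Hence $\partial_h\bar F=q/2$ and $\partial_s\bar F=qI(sq)/2$.

**Step 1: lower bounds on the derivatives.** We show that, for $h>0$,
$$
\liminf\partial_hF\ge\partial_h\bar F,\qquad\liminf\partial_sF\ge\partial_s\bar F. \tag{13}
$$
Fix $0<\eta<h$. By adding independent Gaussian noise, split $y$ into observations $y_1,y_2$ of the same form, with strengths $h-\eta$ and $\eta$ and independent noise.

Suppose $s^2c_2>0$. Run Algorithm 1 with weights chosen for the eigenvalues $\sqrt s\,\Theta_m$, and add the training rows of the rotated $y_1$ to $\mathcal U_0$. In Lemma 4 this is one more query, along an extra coordinate orthogonal to $\mathbb H$ on which the signal is $\sqrt{(h-\eta)N}$. So (7) holds with $I_L(q)$ replaced by $h-\eta+sI_L(sq)$. For any $\varepsilon>0$ and large $L$, the output $\hat u$ has overlap $\rho=\langle\hat u,u\rangle$ satisfying
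$$\rho^2\ge q(s,h-\eta)-\varepsilon-o_P(1).$$
If $s^2c_2=0$, the same bound holds for the normalization of $\sqrt s\,X\Phi_1+\sqrt{(h-\eta)N}\,y_1$. Indeed, this is a Gaussian observation of $u$ with limiting strength $sc_1+h-\eta$.

Let $\hat\rho$ be $\langle y_2,\hat u\rangle/\sqrt{\eta N}$, clipped to $[-1,1]$. Then $\mathbb E(\hat\rho-\rho)^2\le1/(\eta N)$. Every estimator $\hat S$ of a random vector $S$ satisfies
$$\mathbb E\|\mathbb E[S\mid X,y]\|^2\ge\mathbb E\big[2\langle S,\hat S\rangle-\|\hat S\|^2\big].$$
Taking $S=u$ and $\hat S=\hat\rho\hat u$ gives
$$
2\,\partial_hF\ge\mathbb E\rho^2-1/(\eta N). \tag{14}
$$
Now take $S=uz'$ and $\hat S=\hat\rho\hat u\hat z'$, where $\hat z=\sum_{k\le L}(\sqrt s\hat\rho)^{k-1}\Phi_k(\hat u)$. Lemma 2, applied with $\sqrt s\,u$ in place of $u$, and bounded convergence give
$$2\,\partial_sF\ge\mathbb E[\rho^2I_L(s\rho^2)]-o(1).$$
Letting $N\to\infty$, then $L\to\infty$, and then $\varepsilon,\eta\downarrow0$ proves (13).

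**Step 2: an upper bound on the total increase.** Fix $0<2h_0<h_1$ and put $\Delta=F-\bar F$. At $s=0$ the posterior mean of $u$ is parallel to $y$, so
$$2\,\partial_hF(0,h)\le\mathbb E\langle u,y/\|y\|\rangle^2\to h/(1+h)=2\,\partial_h\bar F(0,h).$$
Thus $\Delta(0,h_1)-\Delta(0,h_0)\le o(1)$.

The law of $X$ given $y$ is a mixture of its laws given $u$. Given $u$, we have $X'u=z+g$ at $s=1$, and the rest of $X$ is independent noise. The chain rule, convexity of the divergence and Lemma 6 therefore give
$$
F(1,h_1)-F(0,h_1)\le N^{-1}\mathrm{KL}(z+g\,\|\,g)\le\Psi(1)/2+o(1).
$$
Choosing $q=h_1/(1+h_1)$ in $\bar F(1,h_1)$ gives $\bar F(1,h_1)-\bar F(0,h_1)\ge\Psi(h_1/(1+h_1))/2$. Altogether,
$$
\limsup\big[\Delta(1,h_1)-\Delta(0,h_0)\big]\le\tfrac12\Big[\Psi(1)-\Psi\Big(\frac{h_1}{1+h_1}\Big)\Big]. \tag{15}
$$

**Step 3: the bounds are tight.** Write the difference in (15) as the sum of the three increments of $\Delta$ along
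$$(0,h_0)\to(1,h_0)\to(1,2h_0)\to(1,h_1).$$
By (13) and Fatou's lemma, each increment has nonnegative lower limit. The right side of (15) vanishes as $h_1\to\infty$, and the middle increment does not depend on $h_1$. So the middle increment tends to zero, and
$$
\lim\big[F(1,2h_0)-F(1,h_0)\big]=\bar F(1,2h_0)-\bar F(1,h_0)\le\tfrac12h_0\,q(1,2h_0).
$$

Finally, let $\hat u$ be any estimator based on $X$ alone. Using all of $y$ to form $\hat\rho$, the argument for (14) gives
$$2\,\partial_hF(1,h)\ge\mathbb E\langle\hat u,u\rangle^2-1/(h_0N)\qquad\text{for }h\ge h_0.$$
Integrating over $[h_0,2h_0]$ yields $\limsup\mathbb E\langle\hat u,u\rangle^2\le q(1,2h_0)$. The right side tends to $q^*$ as $h_0\downarrow0$. The minimax risk is at least the Bayes risk, so $\liminf R_N\ge1-q^*$. ∎
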